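# Integer Programming in Fixed Dimension with O(m + log log φ) Operations after Preprocessing the Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $d\ge2$ be fixed, and let $A\in\mathbb Z^{m\times d}$ have entries of at most φ bits. We show that $O(m\varphi^{d-1})$ arithmetic operations suffice to build a table of $O(\varphi^{d-1})$ numbers from which every integer program with matrix $A$ can be solved with $O(m+\log\log\varphi)$ operations. The right-hand side and the objective are arbitrary. The algorithm is deterministic, uses rounding and indirect addressing, and works with numbers of linear size. If numbers of $O(\varphi^{1+\varepsilon})$ bits are also allowed, then $O(m)$ operations suffice, as for checking a single point for feasibility.

## 1 Introduction

An integer program $\max\{c^tx\mid Ax\le b,\ x\in\mathbb Z^d\}$ often comes with many others that have the same matrix. The scenarios of a stochastic program with fixed recourse, the subproblems of a Lagrangian relaxation and the steps of a sensitivity analysis differ only in $b$ and $c$.

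In fixed dimension, a linear program with $m$ constraints takes $O(m)$ arithmetic operations [22]. For integer programs there is no bound in terms of $m$ alone. Two variables suffice to express a greatest common divisor, and this cannot be computed with a bounded number of operations [21]. Eisenbrand and Laue [9] showed that in the plane the additional cost is at most that of one run of the Euclidean algorithm.

We prove that, in every fixed dimension, almost all of the additional cost can be paid once for the matrix. Afterwards, each program takes $O(m)$ operations and a constant number of evaluations of $\lfloor\log_2x\rfloor$. Each evaluation takes $O(\log\log\varphi)$ operations on numbers of $O(\varphi)$ bits, or $O(1)$ operations on slightly longer numbers. Conversely, $\lfloor\log_2x\rfloor$ can be read off from two integer programs with a fixed matrix. Thus, after preprocessing, the binary length takes over the role of the greatest common divisor.

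### Related Work

Preprocessing the matrix is the purpose of Gomory's group tables [13] and of the test sets of Graver [14] and Scarf [23]. These objects can be exponentially large in φ, even in fixed dimension.

The closest earlier results are of two kinds. Kannan [15] and Eisenbrand and Shmonin [11] partition the right-hand sides into polynomially many regions, each with a common flat direction. For fixed $m$, one can apply this recursively and use point location to obtain feasibility tests with $O(\log\varphi)$ operations. This requires a new partition for every sublattice met in the recursion. Eisenbrand and Laue [9, Lemma 1] answer shortest vector queries for the diagonal scalings of a planar lattice with $O(\log\varphi)$ operations each, after $O(\varphi)$ preprocessing. That lemma is our starting point.

In the following table, the entries of $b$ and $c$ also have $O(\varphi)$ bits.

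| Method | Dimension | Preprocessing | Operations for each $(b,c)$ |
|---|---|---|---|
| Eisenbrand and Laue [9] | 2 | none | $O(m+\varphi)$ |
| Clarkson [6] with Eisenbrand [8] | fixed | none | $O(m+\varphi\log m)$, expected |
| This paper, $O(\varphi)$-bit numbers | fixed | $O(m\varphi^{d-1})$ | $O(m+\log\log\varphi)$ |
| This paper, $O(\varphi^{1+\varepsilon})$-bit numbers | fixed | $O(m\varphi^{d-1})$ | $O(m)$ |
| Testing one point | fixed | none | $\Theta(m)$ |

We charge one unit for $+,-,\cdot,/,\lfloor\cdot\rfloor$, a comparison, or an access to a computed address. Logarithms are binary, and hidden constants depend only on $d$ and, where it occurs, on ε. A number is *short* if it is a quotient of two $O(\varphi)$-bit integers. We never reduce fractions. We assume that the rows of $A$ are nonzero and distinct, so that addresses are short.

It costs nothing to treat a slightly more general problem.

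**Problem 1.** Preprocess a *library* of $M$ vectors in $\mathbb Z^d$ with φ-bit entries for the following queries. Given the indices of $m$ library vectors, which form the rows of $A$, and given $b\in\mathbb Q^m$ and $c\in\mathbb Q^d$, find an optimum of $\max\{c^tx\mid Ax\le b,\ x\in\mathbb Z^d\}$, or report that the program is infeasible or unbounded.

We may assume that the library is closed under negation and contains the unit vectors.

Like Lenstra [19], we branch on flat directions. As in [8,9,10], we first cut off a cap that contains the optimum and has bounded lattice width. Three observations remove the cost of lattice reduction from this scheme. First, every cap is approximated by a box from a family with $d-1$ scaling parameters, so reduced bases can be tabulated. Second, directions on which we have branched stay flat for all later boxes, so one table for $\mathbb Z^d$ serves all sublattices in the recursion. Third, the right cap is found with at most $d+1$ look-ups, because each trial can be placed so that the space of flat directions loses a dimension.

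## 2 Preliminaries from Number Theory and Geometry

### 2.1 The Binary Length

A *length query* asks for $\lfloor\log x\rfloor$, where $x>0$ is short. After multiplying by a stored power of two and rounding, we can assume that $x$ is an integer. The next proof uses the known fact that division with remainder evaluates a fixed polynomial on a bounded range in constant time; see [2,20].

**Lemma 1.** *Let $n\ge2$ and $W\ge16n$ be powers of two. After $O(n)$ operations of preprocessing, one can compute $\lfloor\log x\rfloor$ for each integer $1\le x<2^n$ with*
$$O\Big(1+\log\frac{\log W}{\log(W/n)}\Big)$$
*operations. All numbers have $O(W)$ bits.*

*Proof.* Store $2^0,\dots,2^n$. A round starts with an integer $1\le x<2^s$, where $s\ge2$ is a power of two. Initially $s=n$. Let $D$ be the largest power of two with $D\le s$ and $sD^2\le W$. Put $h=s/D$ and $J=\lfloor(\log x)/h\rfloor$. Define integer polynomials $F$ and $G$ by
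$$G(X)=\prod_{j=1}^D(X+2^{jh}),\qquad \frac{F(X)}{G(X)}=\sum_{j=1}^D\frac{X}{X+2^{jh}}.$$
At $X=x$, a term with $j\le J$ lies in $[1-2^{j-J},1]$, and a term with $j>J$ lies in $[0,2^{J+1-j}]$. Hence $|F(x)/G(x)-J|\le2$.

Let $Z=2^{4sD}$. We have $0\le F(x),G(x)\le D2^{(s+1)D}<Z-x$. Since $Z\equiv x$ modulo $Z-x$, it follows that
$$F(x)=F(Z)\bmod(Z-x),\qquad G(x)=G(Z)\bmod(Z-x).$$
The numbers $Z,F(Z),G(Z)$ have $O(sD^2)=O(W)$ bits and do not depend on $x$. They are precomputed with $O(D)$ operations. Thus $O(1)$ operations, including comparisons with stored powers of two, determine $J$. We add $Jh$ to the result and continue with $\lfloor x/2^{Jh}\rfloor$ and $s=h$, until $s=1$.

Consider $\rho=W/s\ge16$. In every round but the last we have $D>\sqrt\rho/2$, so ρ grows to at least $\rho^{5/4}$. As $\rho\le W$, the number of rounds is as claimed. The values of $D$ have product $n$, so their sum is at most $n$. ∎

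A length query therefore costs $O(\log\log\varphi)$ operations on short numbers, or $O(1)$ operations on numbers of $O(\varphi^{1+\varepsilon})$ bits.

### 2.2 Lattices

A *Euclidean norm* will be a norm $N(x)=\|Bx\|_2$, where $B$ is nonsingular and short. We use the following properties of a basis of $\mathbb Z^d$ that is LLL-reduced for $N$ [18]. Its $i$-th vector has length at most a constant times the $i$-th successive minimum. The product of the lengths is at most a constant times the determinant. Restarting the reduction after a change of the norm, as in the next lemma, is also used in [8].

**Lemma 2.** *Let $N,N'$ be Euclidean norms with $N'\le\lambda N\le2^gN'$ for some $\lambda>0$ and $g\ge1$. From an LLL-reduced basis for $N'$, one obtains an LLL-reduced basis for $N$ with $O(g)$ operations on short numbers.*

*Proof.* Let $D_i$ be the determinant of the lattice generated by the first $i$ basis vectors, divided by the least determinant of a sublattice of rank $i$. By Minkowski's second theorem, $D_i=O(1)$ for $N'$. Hence $D_i=O(2^{dg})$ for $N$. Each exchange of the LLL algorithm decreases $\prod_iD_i\ge1$ by a constant factor, so there are $O(g)$ exchanges.

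An exchange followed by a full size reduction takes $O(1)$ operations. The largest Gram–Schmidt length never grows, so the basis stays short. ∎

For vectors $a_1,\dots,a_m$ spanning $\mathbb R^d$ and positive *weights* $\sigma_r$, define a norm and its dual by
$$\|x\|_\sigma=\max_r|a_r^tx|/\sigma_r,\qquad \|u\|_\sigma^*=\max\{u^tx\mid\|x\|_\sigma\le1\}.$$

**Problem 2.** Given $m$ library vectors spanning $\mathbb R^d$ and short weights σ, find a basis $z_1,\dots,z_d$ of $\mathbb Z^d$ whose dual basis $u_1,\dots,u_d$ satisfies
$$\|u_i\|^*_\sigma\,\|z_i\|_\sigma\le\alpha\qquad(i=1,\dots,d).\tag{1}$$
Here α is a suitable integer depending only on $d$.

**Lemma 3.** *Let $1\le g\le\varphi$ be an integer. With $O(g(M\varphi/g)^{d-1})$ operations one can build a table of $O((M\varphi/g)^{d-1})$ numbers, from which Problem 2 is solved with $O(m+g)$ operations and $d-1$ length queries. Without the table, Problem 2 takes $O(m+\varphi)$ operations. All numbers are short.*

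*Proof.* Put $v_r=a_r/\sigma_r$. Orthogonalize these vectors with pivoting [3]: in step $i$, choose a vector $v_{r_i}$ whose component $v_i^*$ orthogonal to $v_1^*,\dots,v_{i-1}^*$ is longest. This takes $O(m)$ operations.

Each $v_r$ is a combination of the $v_i^*$ with coefficients in $[-1,1]$. Applying this to $v_{r_i}$ gives, by induction, $|v_i^{*t}x|\le2^{i-1}\|x\|_\sigma$. So the Euclidean norm with $N(x)^2=\sum_i(v_i^{*t}x)^2$ satisfies
$$2^{-d}N(x)\le\|x\|_\sigma\le\sqrt d\,N(x).\tag{2}$$
For a basis that is LLL-reduced for $N$, Cramer's rule and Hadamard's inequality give $|u_i^tx|\,N(z_i)=O(N(x))$. With (2), this implies (1). Starting from the standard basis, Lemma 2 finds such a basis with $O(\varphi)$ operations.

The table provides a better start. For each ordered tuple of $d-1$ independent library vectors, let $e_1,\dots,e_{d-1}$ be their Gram–Schmidt vectors, and let $e_d$ be the vector of their cofactors. For the tuple $(a_{r_1},\dots,a_{r_{d-1}})$ we have $v_i^*=\pm\tau_ie_i$ for all $i\le d$, with short $\tau_i>0$. In particular, $|\log(\tau_i/\tau_d)|\le C\varphi$ for a constant $C$.

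For each tuple and each $k\in\mathbb Z^{d-1}$ with $\|k\|_\infty\le\lceil C\varphi/g\rceil$, store an LLL-reduced basis for the norm
$$N_k(x)^2=\sum_{i<d}(2^{gk_i}e_i^tx)^2+(e_d^tx)^2 .$$
By Lemma 2, the entry $k=0$ costs $O(\varphi)$ operations, and each further entry costs $O(g)$ when computed from a neighbor in the grid. This gives the stated size and time.

In a query, length queries yield $k_i=\lfloor\log(\tau_i/\tau_d)/g\rfloor$. Then $N_k\le N/\tau_d\le2^gN_k$, and we apply Lemma 2 to the stored basis. ∎

By (1), a shortest nonzero integer vector for $\|\cdot\|_\sigma$ has coordinates of absolute value at most α in the basis $z_1,\dots,z_d$. Taking $g=1$ gives the following extension of [9, Lemma 1], which is also faster in the plane.

**Corollary 1.** *Given a short basis of a lattice in fixed dimension $d\ge2$, one can find $\ell_\infty$-shortest vectors for $K$ short positive diagonal scalings of it with $O(\varphi^{d-1}+K\log\log\varphi)$ operations on short numbers.*

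### 2.3 Widths and the Flatness Theorem

For a polytope $Q$, let $w_u(Q)=\max_{x,x'\in Q}u^t(x-x')$ be its width along $u$.

**Theorem 1 (Flatness theorem, see [16]).** *There is an integer $f=f(d)\ge1$ with the following property. If $n\le d$ and a full-dimensional polytope $Q\subseteq\mathbb R^n$ has no integer point, then $w_u(Q)\le f$ for some nonzero $u\in\mathbb Z^n$.*

We also use the classical inequality of Minkowski and Radon. If $Q$ has dimension at most $d$ and centroid $z$, then
$$\max_{x\in Q}u^t(x-z)\ge w_u(Q)/(d+1).\tag{3}$$

Let $Q\subseteq\mathbb R^n$ be full-dimensional. Its *$i$-th chord* $\chi_i$ is a vector of $Q-Q$ whose first $i-1$ components vanish and whose $i$-th component is as large as possible. Each chord is the solution of a linear program. Put
$$\chi(Q)=\prod_{i=1}^n\chi_i(i)=\det(\chi_1,\dots,\chi_n)>0 .$$
This quantity is monotone under inclusion.

**Lemma 4.** *Let $\Gamma\subseteq\mathbb R^n$ be a lattice of determinant 1.*

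*(a) For all $\eta\in\mathbb R^n$, we have $\max_i|\eta^t\chi_i|\le w_\eta(Q)\le2^n\max_i|\eta^t\chi_i|$.*

*(b) Some nonzero $\eta\in\Gamma$ satisfies $w_\eta(Q)\le2^n\chi(Q)^{1/n}$.*

*(c) If $Q$ has width at most $t$ along $n$ independent vectors of Γ, then $\chi(Q)\le n!\,t^n$.*

*Proof.* Let $x\in Q-Q$. Subtracting $\lambda_1\chi_1$ with $|\lambda_1|\le1$ clears the first component and leaves a vector in $2(Q-Q)$. Continuing in this way, we get $x=\sum_i\lambda_i\chi_i$ with $|\lambda_i|\le2^{i-1}$. This proves (a).

Minkowski's theorem on linear forms gives a nonzero $\eta\in\Gamma$ with $|\eta^t\chi_i|\le\chi(Q)^{1/n}$ for all $i$. With (a), this proves (b).

For independent $\eta_1,\dots,\eta_n\in\Gamma$, we have $|\det(\eta_j^t\chi_i)|\ge\chi(Q)$. Under the assumption of (c), all entries of this matrix have absolute value at most $t$. ∎

### 2.4 Convex Programs with Many Linear Constraints

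The next lemma is Clarkson's algorithm [6] in its deterministic form [4,5]. We include the argument to show that no irrational number has to be computed.

**Lemma 5.** *Let $n$ be fixed. Let $C\subseteq\mathbb R^n$ be compact, convex, and given by $O(1)$ polynomial inequalities of bounded degree. From a list $H$ of $m$ half-spaces, one can select with $O(m)$ operations a sublist $H_0$ of size $O(1)$ such that $C\cap\bigcap H$ and $C\cap\bigcap H_0$ are both empty or have the same lexicographic minimum.*

*Proof.* Apply Helly's theorem to $H$ and the convex set of points of $C$ that precede the minimum, or to $H$ and $C$ if there is no minimum. It shows that some sublist $H^*$ of size at most $n+1$ has the required property.

For bounded $m$, return $H$. Otherwise let $r=4(n+2)^2$. Compute a sublist $G$ of size $O(1)$ such that every point satisfying $G$ violates at most $m/r$ members of $H$. Such a $(1/r)$-net can be found with $O(m)$ operations [5].

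Solve the problem for $G$ recursively. Stop if it is infeasible or if its minimum satisfies all of $H$. Otherwise add the violated half-spaces to $G$ and repeat. Each addition includes a new member of $H^*$. Hence there are at most $n+2$ recursive calls, each on at most $(n+1)m/r+O(1)$ half-spaces. The total cost is $O(m)$.

A minimum is always represented by its sublist. Each test on it is a first-order statement of bounded size about the coefficients. By quantifier elimination [25], it amounts to finding the signs of $O(1)$ fixed polynomials in these coefficients. ∎

For a linear program over a polytope, we can take a strictly larger box for $C$ and add the negated objective as the first coordinate. The sublist then yields an optimal vertex and dual multipliers with $O(1)$ further operations.

## 3 Slicing the Polytope

We first make the right-hand side short. Solve the linear relaxation with $O(m)$ operations [22]. If it is infeasible, we are done. If it is unbounded, then the integer program is unbounded or infeasible [24], and we decide which by continuing with $c=0$.

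So let $\bar x$ be an optimum of the relaxation. If the integer program is feasible, it has an optimum within $\ell_\infty$-distance $d\Delta$ of $\bar x$, where $\Delta\le d!\,2^{d\varphi}$ is the largest absolute value of a subdeterminant of $A$ [7]. Move the origin to $\lfloor\bar x\rfloor$, and add the constraints $|x(i)|\le R$, where $R=d\cdot d!\,2^{d\varphi}+1$. For each row $a_r$, add the redundant constraint $-a_r^tx\le d2^\varphi R$. Finally, replace each right-hand side $b_r$ by
$$\min\{\lfloor b_r\rfloor,\ d2^\varphi R\}+\tfrac12 .$$
This does not change the feasible integer points in the box. The new right-hand sides are at least $-d2^\varphi$, since $\bar x$ was feasible and now lies in $[0,1)^d$.

We write $Ax\le b$ for the new system, $m$ for its number of rows, and $P$ for its polytope. Every row has an opposite row, and $b\in(\mathbb Z+\frac12)^m$ is short. Fix a power of two $U=2^{O(\varphi)}$ that bounds all slacks $b_r-a_r^tx$ on $P$.

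A *slice of rank $p$* is given by the following short data: a basis $u_1,\dots,u_d$ of $\mathbb Z^d$, integers $\delta_1,\dots,\delta_p$, a vector $b'\le b$ in $(\mathbb Z+\frac12)^m$, and positive weights σ. We put
$$V=\operatorname{span}(u_1,\dots,u_p),\quad E=\{x\mid u_i^tx=\delta_i\ (i\le p)\},\quad S=\{x\in E\mid Ax\le b'\}.$$
The slice has *bound* κ if
$$w_{a_r}(S)\le\sigma_r\ \text{ for all } r,\qquad \|u_i\|_\sigma^*\le\kappa\ \text{ for } i\le p.\tag{4}$$
The first condition is vacuous if $S$ is empty. The polytope $P$, with all weights equal to $U$, is a slice of rank 0 and bound 1.

An integer point of $S$ has slack at least $1/2$ in every inequality. So we discard a slice unless it is full-dimensional in $E$. This is tested by computing its chords in the coordinates $u_{p+1}^tx,\dots,u_d^tx$.

We call a computation *fast* if it takes $O(m)$ operations, $O(1)$ length queries and $O(1)$ instances of Problem 2. The next lemma finds the flat directions inside $E$, although Problem 2 only concerns the full lattice. The second condition in (4) makes this possible.

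**Lemma 6.** *There is a constant $\beta\ge1$ with the following property. Let $S$ be a slice of bound κ. Let $K=\{x\in E\mid Ax\le b''\}\subseteq S$ be full-dimensional in $E$, where $b''$ is short, and let $t\ge1$ be a constant. A fast computation yields weights $\sigma'$, a basis $u_1',\dots,u_d'$ of $\mathbb Z^d$ and an index $q$ such that:*

*(a) The space $V'=\operatorname{span}(u'_1,\dots,u_q')$ contains every $u\in\mathbb Z^d$ with $w_u(K)\le t$. In particular, $V\subseteq V'$.*

*(b) We have $w_{a_r}(K)\le\sigma'_r$ for all $r$, and $w_{u_i'}(K)\le\|u_i'\|^*_{\sigma'}\le\beta(t+\kappa)$ for $i\le q$.*

*Proof.* Compute the chords of $K$ in the coordinates $u_{p+1}^tx,\dots,u_d^tx$. By Lemma 4(a), they give numbers $\omega_r$ with $w_{a_r}(K)\le\omega_r\le2^dw_{a_r}(K)$. Put $\sigma'_r=\sigma_r$ if $a_r\in V$, and $\sigma_r'=\min\{\sigma_r,\omega_r\}$ otherwise. These weights are positive, and $w_{a_r}(K)\le\sigma'_r\le\sigma_r$. Thus $K-K$ lies in the unit ball of $\|\cdot\|_{\sigma'}$, and $w_u(K)\le\|u\|_{\sigma'}^*$ for all $u$. Since $\sigma'\le\sigma$, we still have $\|u_i\|^*_{\sigma'}\le\kappa$ for $i\le p$.

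Let $\gamma=2^d(d+1)$ and $\theta=\gamma t+d\kappa$. Solve Problem 2 for $\sigma'$, and call the resulting bases $z_i$ and $u_i'$. Number them so that $\|z_i\|_{\sigma'}\ge1/\theta$ holds exactly for $i\le q$. By (1), we have $\|u'_i\|^*_{\sigma'}\le\alpha\theta$ for $i\le q$. This gives (b) with $\beta=\alpha\gamma$.

An integer vector of dual norm at most θ has a scalar product of absolute value less than 1 with each $z_i$, $i>q$. These products therefore vanish, and the vector lies in $V'$. This applies to $u_1,\dots,u_p$, so $V\subseteq V'$.

Now let $u\in\mathbb Z^d$ satisfy $w_u(K)\le t$, and let $z$ be the centroid of $K$. By (3), the slack of $z$ in a row $a_r\notin V$ is at least $\sigma_r'/\gamma$. Rows in $V$ are constant on $E$. Hence $z+x/\gamma\in K$ for every $x\in V^\perp$ with $\|x\|_{\sigma'}\le1$. So the restriction of $u$ to $V^\perp$ has norm at most $\gamma t$.

By the Hahn–Banach theorem, this restriction has an extension $\tilde u$ with $\|\tilde u\|^*_{\sigma'}\le\gamma t$. Then $u-\tilde u=\sum_{i\le p}\lambda_iu_i$ with real $\lambda_i$. The integer vector
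$$u-\sum_{i\le p}\lfloor\lambda_i\rfloor u_i=\tilde u+\sum_{i\le p}(\lambda_i-\lfloor\lambda_i\rfloor)u_i$$
has dual norm at most θ, and so lies in $V'$. As $V\subseteq V'$, we conclude that $u\in V'$. ∎

## 4 A Search with Constantly Many Trials

Let $S$ be a slice of rank $p<d$ and constant bound κ that is full-dimensional in $E$. Write $s_r(x)=b'_r-a_r^tx$, so that $0\le s_r\le U$ on $S$. If $c\in V$, then the objective is constant on $S$, and we replace it by $u_{p+1}$ while treating this slice.

Maximize $c^tx$ over $S$. We obtain a vertex $v$, a nonempty set $I$ of at most $d$ rows that are tight at $v$ and independent modulo $V$, and multipliers $y_r>0$ with $c-\sum_{r\in I}y_ra_r\in V$. Scale $c$ so that $\max_r y_r=1$. Our task is then to minimize $\sum_{r\in I}y_rs_r(x)$ over $S\cap\mathbb Z^d$.

Put $\hat y_r=\lceil Uy_r\rceil\in[1,U]$. For $\ell\ge U$, define the *cap*
$$K_\ell=\{x\in S\mid \hat y_rs_r(x)\le\ell\ \text{ for all } r\in I\}.$$
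Each row has an opposite row, so a cap arises from $S$ by lowering right-hand sides. For short ℓ these remain short, whatever the size of $c$. We have $K_{U^2}=S$, and by convexity
$$K_\ell\subseteq K_{\lambda\ell}\subseteq v+\lambda(K_\ell-v)\qquad(\lambda\ge1).\tag{5}$$
In particular, all caps are full-dimensional in $E$.

If $K_\ell$ contains an integer point $x'$, then every optimal integer point $x$ of $S$ lies in $K_{(d+1)\ell}$. Indeed, for $r\in I$,
$$\hat y_rs_r(x)\le U\sum_{i\in I}y_is_i(x)+U\le U\sum_{i\in I}y_is_i(x')+U\le(d+1)\ell.\tag{6}$$

We therefore look for a cap of bounded lattice width that either contains an integer point or equals $S$. Bisection would need about $\log\varphi$ trials. We place the trials by a condition on determinants instead.

**Lemma 7.** *Let $\pi=(\pi_1,\dots,\pi_n):\mathbb R^d\to\mathbb R^n$ be a short linear map such that $\pi(S)$ is full-dimensional. Let $T\ge1$ be a constant, and let $\ell'\in[U,U^2]$ be a power of two. A fast computation finds the least power of two $\ell\in[\ell',U^2]$ with $\chi(\pi(K_\ell))\ge T$, or reports that there is none.*

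*Proof.* Minimize the real variable $\ell\in[\ell',U^2]$ subject to $x_i,x_i'\in K_\ell$ for $i=1,\dots,n$ and
$$\pi_j(x_i-x_i')=0\ \ (j<i),\qquad \pi_i(x_i-x_i')\ge0,\qquad\prod_{i=1}^n\pi_i(x_i-x_i')\ge T.$$
A value ℓ is attainable exactly if $\chi(\pi(K_\ell))\ge T$. The set $\{\xi\in\mathbb R^n_{\ge0}\mid\prod_i\xi_i\ge T\}$ is convex, and the other $O(m)$ constraints are linear. Lemma 5 thus gives a program of constant size with the same minimum $\ell^*$, or detects infeasibility. It remains to find $\lceil\log\ell^*\rceil$.

By quantifier elimination, the attainable values of the small program are described by the signs of $O(1)$ univariate polynomials of bounded degree with short coefficients. The boundary point $\ell^*>0$ is a root of one of them that is not identically zero, say $\sum_{i\le D}p_iX^i$.

At this root, let the $i$-th term be largest in absolute value. Some other term, say the $j$-th, is at least $1/D$ times as large. Hence
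$$\Big|\log\ell^*-\frac{\log|p_i/p_j|}{j-i}\Big|\le\log D .$$
Length queries for all pairs of nonzero coefficients of all the polynomials thus leave $O(1)$ candidates $e\in[\log\ell',2\log U]$ for $\lceil\log\ell^*\rceil$. We take the least candidate for which the small program has a solution with $\ell\le2^e$. ∎

**Lemma 8.** *A fast computation replaces $S$ by $O(1)$ slices contained in $S$. They have larger rank, and their bound depends only on κ and $d$. If $S$ contains an integer point, then one of them contains an optimal integer point of $S$.*

*Proof.* Define constants
$$t_d=f,\qquad t_j=\beta(t_{j+1}+\kappa)\quad(0\le j<d),\qquad T=d!\,t_0^d+1 .$$
Start with $\ell_0=U$. Trial $j=0,1,\dots$ has three steps.

1. Apply Lemma 6 to $K_{\ell_j}$ and $t_j$. Call the resulting space $V_j$. If $V_j=V$, stop with $\ell=\ell_j$.
2. Let $n=\dim V_j-p$. From the computed basis of $V_j\cap\mathbb Z^d$, select vectors $\pi_1,\dots,\pi_n$ that complete $u_1,\dots,u_p$ to a basis of $V_j$. The index in $V_j\cap\mathbb Z^d$ of the lattice generated by these $p+n$ vectors is a determinant. Divide $\pi_1$ by this index, and regard $\pi=(\pi_1,\dots,\pi_n)$ as a linear map.
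3. Apply Lemma 7 with $\ell'=\ell_j$ to obtain $\ell_{j+1}$. If no such value exists, stop with $\ell=U^2$.

In step 2, the $\pi_i$ form a basis of $V_j/V$, so $\pi(S)$ is full-dimensional. Let Γ be the image of $V_j\cap\mathbb Z^d$ in $V_j/V$, written in this basis. Since $u_1,\dots,u_p$ is a basis of $V\cap\mathbb Z^d$, our scaling gives $\det\Gamma=1$. If $u\in V_j$ has image η, then $w_u(K)=w_\eta(\pi(K))$ for every cap $K$.

*The search stops by trial $d$.* Suppose that trial $j+1\le d$ takes place. By Lemma 6(b), the cap $K_{\ell_{j+1}}$ has width at most $\beta(t_{j+1}+\kappa)=t_j$ along each computed basis vector of $V_{j+1}$. The same holds for the smaller cap $K_{\ell_j}$. So Lemma 6(a) gives $V_{j+1}\subseteq V_j$.

If the two spaces were equal, Lemma 4(c) would give $\chi(\pi(K_{\ell_{j+1}}))\le n!\,t_j^n<T$, contrary to the choice of $\ell_{j+1}$. Thus the dimension drops in every trial. As all $V_j$ contain $V$, the claim follows.

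*The final cap is flat.* Call a cap *flat* if it has width at most $2^{d+1}T$ along some $u\in\mathbb Z^d\setminus V$. The first cap is flat, since it has width at most 1 along a row $a_r$ with $r\in I$ and $\hat y_r=U$.

Suppose that $K_{\ell_j}$ is flat. If $\ell_{j+1}=\ell_j$, there is nothing to prove. If $\ell_{j+1}>\ell_j$, then $\chi(\pi(K_{\ell_{j+1}/2}))<T$, and Lemma 4(b) and (5) show that $K_{\ell_{j+1}}$ is flat. If we stop in step 3, then $\chi(\pi(S))<T$, and $S=K_{U^2}$ is flat by Lemma 4(b).

*Branching.* With the final value of ℓ, put
$$K^*=\{x\in S\mid s_r(x)\le\lceil(d+1)\ell/\hat y_r\rceil\ \text{ for all } r\in I\}.$$
Then $K^*=\{x\in E\mid Ax\le b^*\}$ with $b^*\le b'$ in $(\mathbb Z+\frac12)^m$. Since $\ell\ge\hat y_r$, we have
$$K_{(d+1)\ell}\subseteq K^*\subseteq K_{(d+2)\ell}.$$

If we stopped in step 3, then $K^*=S$. If we stopped in step 1, then $K_\ell$ has width greater than $t_j\ge f$ along every integer vector outside $V$. The coordinates $u_{p+1}^tx,\dots,u_d^tx$ identify $E\cap\mathbb Z^d$ with $\mathbb Z^{d-p}$. So $K_\ell$ contains an integer point by Theorem 1, and (6) applies. In both cases $K^*$ contains an optimal integer point of $S$, if there is one.

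Apply Lemma 6 to $K^*$ with $t=(d+2)2^{d+1}T$. As $K_\ell$ is flat, (5) and Lemma 6(a) give $V'\supsetneq V$. Put $\kappa'=\beta(t+\kappa)$. By Lemma 6(b), each form $u_i'^tx$ with $i\le q$ takes at most $\kappa'+1$ integer values on $K^*$. Linear programming finds these values.

Each combination of values defines an affine space $E'$. Since $V\subseteq V'$, this space is contained in $E$ or disjoint from it. For each $E'\subseteq E$, output $\{x\in E'\mid Ax\le b^*\}$ with the weights $\sigma'$. By Lemma 6(b), these are slices of rank $q>p$ and bound $\kappa'$. They cover $K^*\cap\mathbb Z^d$. ∎

### Analysis

Start with $P$ and apply Lemma 8 recursively, discarding slices that are not full-dimensional in their affine space. The recursion has depth at most $d$. Hence the bounds κ and the total number of slices are bounded in terms of $d$. The affine space of a slice of rank $d$ is a single integer point. We test these points and return the best feasible one, or report that there is none. The whole computation is fast.

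Let ψ bound the encoding length of the entries of the original $b$ and $c$. These entries occur only in the first relaxation and the normalization, in the computation of the $\hat y_r$, and in the final comparison. There the numbers have $O(\varphi+\psi)$ bits.

All other numbers are short. Vertices, chords and weights are rational functions of bounded degree in earlier data. A basis returned by Lemma 3 is LLL-reduced for the norm of the query, so its size is linear in the size of that query, independently of the range of the table. There are only constantly many such stages. We may therefore choose the ranges in Lemmas 1 and 3 last, large enough to cover all numbers that occur. This proves the following.

**Theorem 2.** *Let $d\ge2$ be fixed, and let $1\le g\le\varphi$ be an integer. With $O(g(M\varphi/g)^{d-1})$ operations one can build a table of $O((M\varphi/g)^{d-1}+\varphi)$ short numbers for Problem 1. Each query with $m$ constraints is then answered deterministically with $O(1)$ length queries and $O(m+g)$ operations on numbers of size $O(\varphi+\psi)$.*

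For $d=2$ and $g=1$, every library vector is preprocessed on its own with $O(\varphi)$ operations, after which the vectors can be combined freely.

For a single matrix we have $M=O(m)$. If $m\le\varphi$, we choose $g=m$, which keeps the query time linear and removes $m$ from the size of the table. If $m>\varphi$, we use Lemma 3 without its table. Together with Lemma 1, this gives our main result.

**Theorem 3.** *Let $d\ge2$ and $\varepsilon>0$ be fixed, and let $A\in\mathbb Z^{m\times d}$ have entries of at most φ bits. With $O(m\varphi^{d-1})$ operations one can build a table of $O(\varphi^{d-1})$ numbers with the following property. Given $A$, the table, and any rational $b$ and $c$ with entries of size at most ψ, the program $\max\{c^tx\mid Ax\le b,\ x\in\mathbb Z^d\}$ can be solved deterministically with*

*(a) $O(m+\log\log\varphi)$ operations on numbers of size $O(\varphi+\psi)$, or*

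*(b) $O(m)$ operations on numbers of size $O(\varphi^{1+\varepsilon}+\psi)$.*

On a word RAM with multiplication and bitwise instructions, the leading bit of a word is found in constant time [12]. With words of $\Theta(\varphi)$ bits and $\psi=O(\varphi)$, the query time is therefore $O(m)$ as well.

## 5 Lower Bounds

The term $m$ is necessary. If the constraints force $x=0$ and $b=0$, then lowering any one entry of $b$ changes the answer. The cost of a length query is necessary too.

**Proposition 1.** *There are a $4\times2$ matrix with $O(\varphi)$-bit entries and a table of size polynomial in φ with the following property. For every integer $1\le X<2^\varphi$, the value $\lfloor\log X\rfloor$ is obtained from two integer programs with this matrix and $O(1)$ operations on short numbers.*

*Proof.* Let $F_N$ be the first Fibonacci number above $2^{\varphi+1}$. Take the rows $\pm(1,0)$ and $\pm(F_N,-F_{N+1})$. Two integer programs, one for each sign, minimize $|F_Nq-F_{N+1}p|$ subject to $1\le q\le X$.

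The minimizer is unique, because $2X<F_{N+1}$ and consecutive Fibonacci numbers are coprime. It is thus a best approximation of $F_N/F_{N+1}$, and hence a convergent [17]. The errors of the convergents decrease, so $q$ is the largest Fibonacci number not exceeding $X$. In particular, $q\le X<2q$.

There are $O(\varphi)$ possible values of $q$. The product of their differences has $O(\varphi^3)$ bits, so they are distinct modulo some prime that is polynomial in φ. A table indexed by residues modulo this prime returns $\lfloor\log q\rfloor$. One comparison with a stored power of two gives $\lfloor\log X\rfloor$. ∎

Hence, for tables of polynomial size, the term $\log\log\varphi$ in Theorem 3(a) can be improved exactly if length queries can be answered faster. We do not know whether this is possible on short numbers.

We finally turn to the size of the table. By Theorem 1, Lemma 6 and the proof of Lemma 3, the duals of the stored bases contain a direction of width $2^{O(g)}$ for each full-dimensional polytope $\{x\mid Ax\le b\}$ with short $b$ and no integer point. For constant $m$, no asymptotically smaller list of directions can do this. The construction uses totally real number fields, as do Bárány, Howe and Lovász [1].

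**Proposition 2.** *For fixed $d\ge2$ and large φ, there is a matrix $A\in\mathbb Z^{2d\times d}$ with $O(\varphi)$-bit entries and the following property. Let $1\le g\le\varphi$. Suppose that $L\subseteq\mathbb Z^d\setminus\{0\}$ contains a direction of width at most $2^g$ for every full-dimensional polytope $\{x\mid Ax\le b\}$ with short $b$ and no integer point. Then $|L|=\Omega((\varphi/g)^{d-1})$.*

*Proof.* Fix an integral basis of a totally real number field of degree $d$. Its embeddings give independent vectors $\vartheta_1,\dots,\vartheta_d\in\mathbb R^d$ with $\prod_i|\vartheta_i^tu|\ge1$ for all nonzero $u\in\mathbb Z^d$. Round them to $C\varphi$ binary digits, with $C$ a large constant. The rounded vectors, again called $\vartheta_i$, satisfy
$$\prod_i|\vartheta_i^tu|\ge\tfrac12\qquad\text{for all nonzero } u\in\mathbb Z^d \text{ with }\max_i|\vartheta_i^tu|\le2^{3\varphi}.\tag{7}$$

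For $k\in\mathbb Z^d$ with $\sum_ik_i=0$ and $\|k\|_\infty\le\varphi$, let
$$Q_k=\Big\{\sum_i\lambda_i\vartheta_i\ \Big|\ 0\le\lambda_i\le\mu2^{k_i}\Big\}.$$
Here $\mu>0$ is a rational constant so small that $2Q_k$ has volume less than 1. All $Q_k$ have the same facet normals. Scaled to integer vectors, these form $A$.

On average, a translate of $2Q_k$ contains fewer than one integer point. So some translate by a vector in $[0,1]^d$ contains none, and this translate contains a translate of $Q_k$ by a short vector. Thus some $u\in L$ satisfies
$$w_u(Q_k)=\mu\sum_i2^{k_i}|\vartheta_i^tu|\le2^g .$$
Each number $2^{k_i}|\vartheta_i^tu|$ is then at most $2^g/\mu$. For large φ, (7) applies, so their product is at least $1/2$. Each of them is therefore at least $(\mu2^{-g})^{d-1}/2$. Hence $u$ determines every $k_i$ up to $O(g)$, and it serves only $O(g^{d-1})$ of the $\Omega(\varphi^{d-1})$ vectors $k$. ∎

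Proposition 2 concerns tables of flat directions. It is not a lower bound for arbitrary data structures.
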